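# The sharp exponent in the Donsker theorem for Monte Carlo approximations of linear-quadratic elliptic control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monte Carlo approximations of a regularized linear-quadratic elliptic control problem on a bounded domain in $\mathbb R^m$ are considered. We assume uniformly elliptic coefficients, bounded right-hand sides and a bounded closed convex set of controls. The parameter space is arbitrary, and the data need only be measurable in the parameter. The empirical process indexed by the integrands and their derivatives is coupled with its Gaussian limit with mean uniform error $O(n^{-1/m})$ for $m\ge3$ and $O(n^{-1/2}\log^3n)$ for $m\le2$. The same rates hold for the bootstrap of this process, and for the approximation of the rescaled optimal controls by solutions of a problem with a Gaussian linear term. An example shows that for $m\ge3$ the rates for the process and the controls are optimal in the worst case. For $m\le2$ the rate for the process is optimal up to logarithms.

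*Keywords:* random elliptic PDE, stochastic optimization, Monte Carlo, Donsker class, Gaussian coupling, bootstrap

## 1. Introduction

When the expectation in a PDE constrained optimization problem is replaced by a sample mean, optimal values and optimal controls become random. Their errors are usually assessed by means of a Gaussian limit. Every sample costs a PDE solve, so it matters how accurate this limit is at a given sample size $n$.

Römisch and Surowiec [16], building on [8], studied the linear-quadratic elliptic case. They assume that the parameter ranges over a bounded convex subset of $\mathbb R^d$ and that the data have $k>d/2$ bounded continuous derivatives with respect to it. Their main theorem has three assertions:

- the class $\mathfrak F_{\rm mi}$ of integrands and the class $\mathfrak F_{\rm di}$ of their derivatives are Donsker;
- optimal values and solutions converge in mean at the rate $n^{-1/2}$;
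- the optimal values are asymptotically normal.

Milz [13] obtained the rate for solutions, together with exponential tail bounds, without parametric smoothness. For controlled ordinary differential equations, Javeed and Milz [11] proved a functional central limit theorem for the objective. Aronna, Machado and Sierra Fonseca [1] also found limit laws for the solutions of such problems under polyhedral constraints. These limit theorems carry no rate, and to our knowledge none is known for the Donsker theorem in [16].

We determine the exponent of this rate. For a spatial domain in $\mathbb R^m$ and $n\ge 2$ put

$$
r_n=\begin{cases}n^{-1/m},& m\ge3,\\ n^{-1/2}\log^3n,& m=1,2.\end{cases}\tag{1}
$$

For uniformly elliptic coefficients and bounded data, Theorem 9 couples the empirical process with a Brownian bridge with mean uniform error $O(r_n)$. It gives the same rate for the rescaled solutions and the rate $n^{-1/2}\log^2n$ for the rescaled optimal values. Only measurability in the parameter is needed, and the constants depend neither on the parameter space nor on the distribution. All three assertions of [16] follow. Theorem 11 shows that the rate for the process is optimal in the worst case for $m\ge3$, and optimal up to logarithms for $m\le2$. The relevant dimension is therefore the spatial dimension $m$.

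The general coupling results known to us do not give this rate. Those that use only bracketing entropy of power type yield logarithmic rates [3]. Constructions in the tradition of Komlós, Major and Tusnády [12, 15, 5] need regularity in the parameter and deteriorate with $d$. For strong approximation in Hilbert spaces see [7]. For bounded vectors in $\mathbb R^N$, Wasserstein bounds of order $(N/n)^{1/2}$, up to logarithms, are due to Zhai [19] and to Eldan, Mikulincer and Zhai [6]; see also [4]. Applied to the adjoint state truncated after $N$ modes, they give $N^{-1/m}+(N/n)^{1/2}$, that is, the exponent $1/(m+2)$.

We use the martingale coupling of [6]. The additional ingredients are an embedding with rank-one covariances and a dimension-free Schatten norm estimate for square roots of sample covariance matrices. Together they give a single coupling that is accurate on all frequency blocks simultaneously, in the operator norm. Our lower bound realizes the lattice obstruction of [19] by an elliptic equation.

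Section 2 states the problem, and Section 3 collects properties of the integrands and stability estimates. Section 4 proves the coupling inequality and Section 5 the main result. The lower bound and the bootstrap are treated in Sections 6 and 7.

## 2. PDE constrained optimization under uncertainty

Let $D\subset\mathbb R^m$ be a bounded domain. We use $H=L^2(D)$ with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$, the space $V=H_0^1(D)$ with norm $\|\nabla u\|$, and its dual $V^\star$ with norm $\|\cdot\|_\star$. Let $\Xi$ be any measurable space and let $\alpha>0$. The following assumption is in force throughout.

**(A)** The mappings $b:D\times\Xi\to\mathbb R^{m\times m}$ and $g:\Xi\to V^\star$ are measurable, $\tilde u\in H$, and $Z_{\rm ad}\subset H$ is nonempty, closed and convex. There are $\gamma,L,\rho>0$ such that for all $x,\xi,y$ and all $z\in Z_{\rm ad}$

$$
y^\top b(x,\xi)y\ge\gamma|y|^2,\qquad |b(x,\xi)y|\le L|y|,\qquad \|g(\xi)\|_\star,\ \|\tilde u\|,\ \|z\|\le\rho .
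$$

The hypotheses of the main theorem in [16] imply (A) after a modification on null sets. We write $C$ for constants depending only on $D,\gamma,\rho$, and $C_\alpha$ if they also depend on $\alpha$.

Define $A(\xi):V\to V^\star$ by $\langle A(\xi)u,w\rangle=\int_Db(x,\xi)\nabla u\cdot\nabla w\,dx$. Then $\|A(\xi)^{-1}\|\le1/\gamma$ by the Lax–Milgram lemma. For a probability measure $Q$ on $\Xi$ we consider

$$
\min_{z\in Z_{\rm ad}}F_Q(z),\qquad F_Q(z)=\int_\Xi f(z,\xi)\,dQ(\xi),\qquad
f(z,\xi)=\tfrac12\|A(\xi)^{-1}(z+g(\xi))-\tilde u\|^2+\tfrac\alpha2\|z\|^2 .
$$

The objective is continuous and $\alpha$-strongly convex. We denote its unique minimizer by $z(Q)$ and the optimal value by $v(Q)$. The classes studied in [16] are

$$
\mathfrak F_{\rm mi}=\{f(z,\cdot):z\in Z_{\rm ad}\},\qquad
\mathfrak F_{\rm di}=\{f_z'(z,\cdot)(h):z\in Z_{\rm ad},\ \|h\|\le1\},
$$

and we set $\mathfrak F=\mathfrak F_{\rm mi}\cup\mathfrak F_{\rm di}$.

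Fix a probability measure $P$ and put $z^*=z(P)$. The response of the solution to a linear perturbation $h\in H$ is described by

$$
\hat z(h)=\operatorname*{argmin}_{z\in Z_{\rm ad}}\{F_P(z)+(h,z)\},\qquad
\zeta_n(h)=\sqrt n\,\big(\hat z(h/\sqrt n)-z^*\big).
$$

By strong convexity, both mappings are Lipschitz continuous with constant $1/\alpha$, and $\zeta_n(0)=0$.

## 3. Properties of the integrands and quantitative stability

We write $\sigma_j(\cdot)$ for singular values, $\|\cdot\|_{\rm op}$ for the operator norm and $\|\cdot\|_q$ for the norm of the Schatten class $\mathcal S_q$. Set

$$
\mu=\max\{m,2\},\qquad \delta=\frac1{4\mu},\qquad \nu=\frac{2\mu}{\delta}.
$$

Let $(e_j)$ be an orthonormal basis of $H$ consisting of Dirichlet eigenfunctions of $-\Delta$, with nondecreasing eigenvalues $\lambda_j$. Define $\Lambda e_j=\lambda_j^{-1/2}e_j$. Comparison with a cube containing $D$ gives $\lambda_j^{-1/2}\le Cj^{-1/\mu}$.

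Let $S(\xi):H\to H$ be the restriction of $A(\xi)^{-1}$. With the residual $\varrho(\xi)=A(\xi)^{-1}(z^*+g(\xi))-\tilde u$, put

$$
Y(\xi)=(a(\xi),p(\xi),K(\xi))=\big(\tfrac12\|\varrho(\xi)\|^2,\ S(\xi)^*\varrho(\xi),\ S(\xi)^*S(\xi)\big).
$$

Thus $p$ is the adjoint state at $z^*$, and

$$
f(z,\xi)=a(\xi)+(p(\xi),z-z^*)+\tfrac12\big(K(\xi)(z-z^*),z-z^*\big)+\tfrac\alpha2\|z\|^2.\tag{2}
$$

Let $\mathbb B$ be the separable Banach space of triples $y=(y_a,y_p,y_K)\in\mathbb R\times H\times\mathcal S_\nu$ with $y_K$ self-adjoint. Errors will be measured in the weaker norm

$$
\|y\|_\circ=|y_a|+\|y_p\|+\|y_K\|_{\rm op}.
$$

**Lemma 1.** *The mapping $Y:\Xi\to\mathbb B$ is measurable and bounded by $C$. For every $\xi$ we have $\|\Lambda^{-1}p(\xi)\|\le C$ and $K(\xi)=\Lambda M(\xi)\Lambda$, where $\sigma_j(M(\xi))\le Cj^{-2/\mu}$.*

*Proof.* We have $\|u\|_V=\|\Lambda^{-1}u\|$ for $u\in V$ and $\|h\|_\star=\|\Lambda h\|$ for $h\in H$. Hence $S=\Lambda B\Lambda$ with $\|B\|_{\rm op}\le1/\gamma$. It follows that $\Lambda^{-1}p=B^*\Lambda\varrho$ and $M=B^*\Lambda^2B$. Since $\|\varrho\|\le C$ and $2\nu/\mu>1$, all bounds follow.

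Solutions of the state and adjoint equations are measurable in $\xi$, being pointwise limits of Galerkin approximations. So the coordinates of $Y$ with respect to $(e_j)$ are measurable. These coordinates generate the Borel $\sigma$-field of $\mathbb B$. ∎

We shall use the following classical facts.

**Proposition 2** (Tomczak-Jaegermann [17], Hoffmann-Jørgensen and Pisier [9]). *The spaces $H$, $\mathcal S_\nu$ and $\mathbb B$ have type 2: independent centered random elements satisfy $\mathbb E\|\sum_iX_i\|^2\le C\sum_i\mathbb E\|X_i\|^2$. In a separable space of type 2, every centered square integrable random element satisfies the central limit theorem.*

We write $QY$ for the Bochner integral of $Y$. The centered Gaussian law on $\mathbb B$ having the covariance of $Y$ under $Q$ is denoted by $\mathcal N_Q$.

The first estimate of the next lemma is due to Milz [13].

**Lemma 3.** *Let $Q$ be a probability measure on $\Xi$ and $y=QY-PY$. Then*

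$$
\|z(Q)-z^*\|\le\frac{\|y_p\|}\alpha,\qquad
\|z(Q)-\hat z(y_p)\|\le\frac{\|y_K\|_{\rm op}\|y_p\|}{\alpha^2},\qquad
|v(Q)-v(P)-y_a|\le\frac{\|y_p\|^2}{2\alpha}.
$$

*Proof.* By (2), $\nabla F_Q(z)=\nabla F_P(z)+y_p+y_K(z-z^*)$. Put $h=z(Q)-z^*$. Optimality gives $(\nabla F_P(z^*),h)\ge0\ge(\nabla F_Q(z(Q)),h)$. Therefore

$$
\alpha\|h\|^2\le(\nabla F_Q(z(Q))-\nabla F_Q(z^*),h)\le-(y_p,h),
$$

which is the first estimate. The variational inequality for $z(Q)$ says that $z(Q)=\hat z(y_p+y_Kh)$. This gives the second estimate. The third follows from $F_Q(z^*)=v(P)+y_a$ and

$$
F_Q(z^*)\ge v(Q)\ge F_Q(z^*)+(y_p,h)+\tfrac\alpha2\|h\|^2\ge F_Q(z^*)-\frac{\|y_p\|^2}{2\alpha}.\qquad∎
$$

## 4. Gaussian coupling of sums of random vectors

In this section $c$ denotes absolute constants. In particular, they do not depend on the dimension $N$. A *block of size $w$* is a linear map $\pi:\mathbb R^N\to\mathbb R^{w\times w}$ with $\|\pi x\|_2\le|x|$ for all $x$. Vectors and rectangular matrices are included by padding with zeros.

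**Lemma 4.** *Let $X_1,\dots,X_n$ be independent random vectors in the unit ball of $\mathbb R^N$. Put $\Sigma=\sum_iX_iX_i^\top$ and $\bar\Sigma=\mathbb E\Sigma$. For every even integer $q\ge4$,*

$$
\big(\mathbb E\|\Sigma^{1/2}-\bar\Sigma^{1/2}\|_q^q\big)^{1/q}\le c\,q^{3/2}(\operatorname{tr}\bar\Sigma)^{1/q}.
$$

*Proof.* Put $\theta=\operatorname{tr}\bar\Sigma$. We start from the representation

$$
\Sigma^{1/2}-\bar\Sigma^{1/2}=\frac2\pi\int_0^\infty R_s\,ds,\qquad
R_s=\Sigma(\Sigma+s^2)^{-1}-\bar\Sigma(\bar\Sigma+s^2)^{-1}.
$$

Both terms of $R_s$ lie between $0$ and $I$. Hence $\|R_s\|_{\rm op}\le1$ and

$$
\mathbb E\|R_s\|_q^q\le\mathbb E\|R_s\|_1\le2\theta s^{-2}.\tag{3}
$$

For $s\ge\sqrt q$ we need a better bound. Put

$$
u_i=(\bar\Sigma+s^2)^{-1/2}X_i,\qquad Z_i=u_iu_i^\top-\mathbb Eu_iu_i^\top,\qquad \Theta=\sum_iZ_i .
$$

With the contraction $O=s(\bar\Sigma+s^2)^{-1/2}$ we have $R_s=O\,\Theta(I+\Theta)^{-1}O$. This implies

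$$
\sigma_j(R_s)\le2\sigma_j(\Theta)\quad\text{for all }j.\tag{4}
$$

Indeed, if $\sigma_j(\Theta)>1/2$, then (4) follows from $\|R_s\|_{\rm op}\le1$. Otherwise, all but at most $j-1$ eigenvalues $x$ of $\Theta$ satisfy $|x/(1+x)|\le2\sigma_j(\Theta)$.

Let $\lambda=\pm s\sqrt q$. Since $|u_i|\le1/s$, we have $\|\lambda Z_i\|_{\rm op}\le1$. The inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives

$$
\log\mathbb Ee^{\lambda Z_i}\preceq\lambda^2\,\mathbb EZ_i^2\preceq q\,\mathbb Eu_iu_i^\top .
$$

Independent symmetric random matrices satisfy $\mathbb E\operatorname{tr}\exp(\sum_i\lambda Z_i)\le\operatorname{tr}\exp(\sum_i\log\mathbb Ee^{\lambda Z_i})$, see [18, Lemma 3.4]. The matrix $\Phi=\sum_i\mathbb Eu_iu_i^\top=\bar\Sigma(\bar\Sigma+s^2)^{-1}$ lies between $0$ and $I$ and has trace at most $\theta s^{-2}$. We subtract the identity, as in bounds with intrinsic dimension [14], and obtain

$$
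\mathbb E\operatorname{tr}\big(\cosh(s\sqrt q\,\Theta)-I\big)\le\operatorname{tr}(e^{q\Phi}-I)\le e^q\theta s^{-2}.
$$

As $q$ is even, $x^q\le q^q(\cosh x-1)$. Together with (4) this yields

$$
(\mathbb E\|R_s\|_q^q)^{1/q}\le2e\sqrt q\;\theta^{1/q}s^{-1-2/q}\qquad(s\ge\sqrt q).\tag{5}
$$

Now apply Minkowski's inequality to the integral. By (3), the interval $(0,\sqrt q)$ contributes at most $c\sqrt q\,\theta^{1/q}$. By (5), the rest contributes at most $cq^{3/2}\theta^{1/q}$. ∎

**Lemma 5.** *Let $W$ be a Brownian motion in $\mathbb R^N$ and $q\ge2$. Let $(\Delta_t)$ be a progressively measurable process of symmetric matrices with $\int_0^\infty\mathbb E\|\Delta_t\|_q^2\,dt<\infty$. For every block $\pi$ of size $w$,*

$$
\mathbb E\Big\|\pi\int_0^\infty\Delta_t\,dW_t\Big\|_{\rm op}^2\le c\,w^{1-2/q}\int_0^\infty\mathbb E\|\Delta_t\|_q^2\,dt .
$$

*Proof.* Put $\vartheta_t=w^{-1/q}\|\Delta_t\|_q$. We have to prove the bound $cw\,\mathbb E\int\vartheta_t^2dt$. Split $\Delta_t=\Delta_t'+\Delta_t''$ spectrally, where $\Delta_t'$ retains the eigenvalues of modulus greater than $\vartheta_t$. Then

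$$
\|\Delta_t'\|_2^2\le w\vartheta_t^2,\qquad\|\Delta_t''\|_{\rm op}\le\vartheta_t .
$$

For $\Delta'$ the required bound follows from Itô's isometry.

For $\Delta''$ we use a $1/4$-net of the unit sphere in $\mathbb R^w$. It provides $J\le81^w$ pairs of unit vectors $(x_j,y_j)$ such that $\|B\|_{\rm op}\le2\max_j|x_j^\top By_j|$ for every $w\times w$ matrix $B$. The martingales

$$
N_j(t)=x_j^\top\Big(\pi\int_0^t\Delta_s''\,dW_s\Big)y_j
$$

satisfy $d\langle N_j\rangle_t\le\vartheta_t^2dt$.

Let $r=2w$ and $\varphi(u)=(\varepsilon+\sum_ju_j^r)^{2/r}$ with $\varepsilon>0$. The outer power is concave, so

$$
\nabla^2\varphi(u)\preceq2(r-1)\Big(\varepsilon+\sum_ju_j^r\Big)^{2/r-1}\operatorname{diag}(u_j^{r-2}).
$$

By Hölder's inequality, the trace of the right-hand side is at most $2(r-1)J^{2/r}\le324w$. Itô's formula, localization and $\varepsilon\to0$ give

$$
\mathbb E\max_jN_j(\infty)^2\le162\,w\,\mathbb E\int_0^\infty\vartheta_t^2\,dt.\qquad∎
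$$

Below we repeatedly join two couplings along a common marginal by means of regular conditional distributions. This is possible because all elements to be constructed take values in Polish spaces.

**Theorem 6.** *Let $X_1,\dots,X_n$ be independent, identically distributed, centered random vectors in the unit ball of $\mathbb R^N$. On an extension of the probability space there is a centered Gaussian vector $\Gamma$ with the covariance of $\sum_iX_i$ such that, for all blocks $\pi$ of any size $w\le n$,*

$$
\Big(\mathbb E\Big\|\pi\Big(\sum_{i=1}^nX_i-\Gamma\Big)\Big\|_{\rm op}^2\Big)^{1/2}\le c\sqrt w\,\log^2\frac{en}w.\tag{6}
$$

*Proof.* *Step 1: reduction to finite support.* Let $X_i'$ be the conditional expectation of $X_i$ given its cell in a finite partition of the unit ball. Choose the partition so fine that $\mathbb E|X_i-X_i'|^2\le1/n$. Then $\sum_iX_i$ and $\sum_iX_i'$ are at $L^2$-distance at most $1$. The same holds for a centered Gaussian pair with their joint covariance. Since $\sqrt w\log^2(en/w)\ge1$, we may assume that $X_1$ has finite support.

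*Step 2: embedding.* We iterate Skorokhod's two-point embedding. Order the support points $x_1,\dots,x_J$ by nonincreasing norm, and put $y_j=\mathbb E[X_1\mid X_1\in\{x_j,\dots,x_J\}]$. Then $y_1=0$ and $y_J=x_J$. For $j<J$, strict convexity of the ball gives $x_j\ne y_{j+1}$, and $y_j$ lies on the open segment between these two points.

Start at $y_1$. From $y_j$, run a one-dimensional Brownian motion of unit speed along that segment until it reaches an endpoint. Stop if this endpoint is $x_j$. Otherwise continue from $y_{j+1}$, stopping at $y_J$ at the latest. Given that stage $j$ is reached, the probability of stopping at $x_j$ is $\mathbb P(X_1=x_j\mid X_1\in\{x_j,\dots,x_J\})$.

We obtain a continuous martingale $(N_t)$ in the unit ball, stopped at a time $\tau$, whose terminal value has the law of $X_1$. Its quadratic variation is

$$
d\langle N\rangle_t=u_tu_t^\top dt,\qquad |u_t|=\mathbf 1_{\{t<\tau\}} .
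$$

Since $|N_t|^2-t\wedge\tau$ is a martingale, $\mathbb E[(\tau-t)_+\mid\mathcal F_t]\le1$. Hence $\mathbb P(\tau>t+2)\le\frac12\mathbb P(\tau>t)$, and so $\mathbb P(\tau>t)\le2^{1-t/2}$.

*Step 3: coupling.* We proceed as in [6]. Take $n$ independent copies $N^i$ of $N$, and put $\Sigma_t=\sum_iu_t^i(u_t^i)^\top$ and $\bar\Sigma_t=\mathbb E\Sigma_t$. The continuous martingale $\sum_iN^i$ has quadratic variation $\int\Sigma_t\,dt$. By the representation theorem [10, Ch. II, §7], it equals $\int\Sigma_t^{1/2}dW_t$ for a Brownian motion $W$ on an extension of the probability space. Define

$$
\Gamma=\int_0^\infty\bar\Sigma_t^{1/2}\,dW_t .
$$

This vector is Gaussian and has the required covariance.

We have $\operatorname{tr}\bar\Sigma_t\le n2^{1-t/2}$. By Lemmas 4 and 5, for every even $q\ge4$ the square of the left-hand side of (6) is at most

$$
c\,w^{1-2/q}q^3\int_0^\infty\big(n2^{1-t/2}\big)^{2/q}dt\le c\,wq^4(n/w)^{2/q}.
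$$

The coupling depends neither on $q$ nor on $\pi$. For a given block we may therefore take the least even $q\ge4\log(en/w)$, which proves (6). ∎

## 5. Monte Carlo approximations and main result

Let $\xi_1,\xi_2,\dots$ be independent with distribution $P$. For $n\ge2$ put

$$
P_n=\frac1n\sum_{i=1}^n\delta_{\xi_i},\qquad \mathbb G_n=\sqrt n\,(P_n-P),\qquad U_n=\sqrt n\,(P_nY-PY).
$$

Let $G=(G_a,G_p,G_K)$ have the law $\mathcal N_P$, and define

$$
\begin{aligned}
\mathbb Gf(z,\cdot)&=G_a+(G_p,z-z^*)+\tfrac12\big(G_K(z-z^*),z-z^*\big),\\
\mathbb Gf_z'(z,\cdot)(h)&=\big(G_p+G_K(z-z^*),h\big).
\end{aligned}\tag{7}
$$

Almost surely $G$ lies in the closed span of $\{Y(\xi)-PY:\xi\in\Xi\}$. Hence (7) does not depend on how a function in $\mathfrak F$ is represented. By (2), $\mathbb G$ is a tight $P$-Brownian bridge in $\ell^\infty(\mathfrak F)$, and the same formulas with $U_n$ in place of $G$ give $\mathbb G_n$. Thus

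$$
\sup_{f\in\mathfrak F}|\mathbb G_nf-\mathbb Gf|\le C\|U_n-G\|_\circ.\tag{8}
$$

The supremum is measurable, being a continuous function of $U_n-G$.

We next choose the finite-dimensional part of $Y$ to which Theorem 6 will be applied. For $k\ge0$, let $\Pi_k$ be the orthogonal projection onto $\operatorname{span}\{e_j:2^k\le j<2^{k+1}\}$, and let $\Pi_{\ge k}=\sum_{i\ge k}\Pi_i$. Then $\|\Lambda\Pi_{\ge k}\|_{\rm op}\le C2^{-k/\mu}$. For $l\ge0$ put

$$
\beta_l=2^{l(1/2-\delta)},\qquad n_l=n\,2^{-l(1-\delta)} .
$$

Define a bounded linear map $T$ from $\mathbb B$ into a Euclidean space by

$$
Ty=\kappa\Big(y_a,\ \big(\Lambda^{-1}\Pi_ky_p\big)_{2^k\le n},\ \big(\beta_l^{-1}\Lambda^{-1}\Pi_l\,y_K\,\Pi_k\Lambda^{-1}\big)_{l\le k,\ 2^k\le n_l}\Big),
$$

where the matrix components carry the Hilbert–Schmidt norm. Since $\Pi_l$ has rank $2^l$, Lemma 1 gives

$$
\|\Pi_lM(\xi)\|_2^2\le C\sum_{j\le2^l}j^{-4/\mu}\le C2^{l(1-1/\mu)}=C\beta_l^2\,2^{-2\delta l}.
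$$

We can therefore fix $\kappa>0$, depending only on $D,\gamma,\rho$, such that $|TY(\xi)|\le1/2$ for all $\xi$ and $n$.

**Lemma 7.** *Let $U,U'$ be random elements of $\mathbb B$ on a common probability space with the following properties.*

*(i) For every bounded linear map $R$ from $\mathbb B$ into $H$ or $\mathcal S_\nu$, the $L^2$-norms of $RU$ and $RU'$ are at most $C\sup_\xi\|RY(\xi)\|$.*

*(ii) For every block $\pi$ of size $w\le n$, the $L^2$-norm of $\|\pi T(U-U')\|_{\rm op}$ is at most $C(w/n)^{1/2}\log^2(en/w)$.*

*Then $\mathbb E\|U-U'\|_\circ\le Cr_n$ and $\mathbb E|U_a-U_a'|\le Cn^{-1/2}\log^2n$.*

*Proof.* Put $y=U-U'$. The bound for $y_a$ is (ii) with $w=1$.

To estimate $y_K$, let $k(l)$ be the least $k\ge l$ with $2^k>n_l$. Since $y_K$ is self-adjoint,

$$
\|y_K\|_{\rm op}\le2\sum_{l\ge0}\|\Pi_ly_K\Pi_{\ge l}\|_{\rm op}
\le2\sum_{l\ge0}\Big(\|\Pi_ly_K\Pi_{\ge k(l)}\|_\nu+\sum_{l\le k<k(l)}\|\Pi_ly_K\Pi_k\|_{\rm op}\Big).\tag{9}
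$$

Consider the first term in the bracket. The operator $\Pi_lK(\xi)\Pi_{\ge k(l)}$ has rank at most $2^l$. By Lemma 1, its operator norm is at most

$$
C(2^ln_l)^{-1/\mu}=Cn^{-1/\mu}2^{-2l/\nu}.
$$

Its $\mathcal S_\nu$-norm is therefore at most $Cn^{-1/\mu}2^{-l/\nu}$. By (i), these terms contribute at most $Cn^{-1/\mu}$ to the expectation of (9).

By (ii), the expectation of the inner sum in (9) is at most

$$
Cn^{-1/2}\beta_l\,2^{-l/\mu}\sum_{2^k\le n_l}2^{k(1/2-1/\mu)}\log^2(en2^{-k}).\tag{10}
$$

If $\mu=2$, this is at most $C2^{-\delta l}n^{-1/2}\log^3n$. If $\mu>2$, we use $\log(en2^{-k})\le(1+l)\log(en_l2^{-k})$. The sum over $k$ is then at most $C(1+l)^2n_l^{1/2-1/\mu}$, and (10) is at most

$$
Cn^{-1/\mu}(1+l)^2\,2^{-\delta l(1/2+1/\mu)}.
$$

In both cases, summation over $l$ gives $\mathbb E\|y_K\|_{\rm op}\le Cr_n$.

Finally, $\|y_p\|\le\|\Pi_{\ge k(0)}y_p\|+\sum_{2^k\le n}\|\Pi_ky_p\|$. By Lemma 1 and (i), the first term has mean at most $Cn^{-1/\mu}$. By (ii), the mean of the sum is bounded by (10) with $l=0$. ∎

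**Proposition 8.** *On an extension of the probability space there is $G$ with law $\mathcal N_P$ such that*

$$
\mathbb E\|U_n-G\|_\circ\le Cr_n,\qquad \mathbb E|U_{n,a}-G_a|\le Cn^{-1/2}\log^2n .
$$

*With the mapping $Y$ unchanged, the same holds for samples from any probability measure $Q$, with $QY$ and $\mathcal N_Q$ in place of $PY$ and $\mathcal N_P$.*

*Proof.* The vectors $X_i=T(Y(\xi_i)-PY)$ are centered and lie in the unit ball. Let $\Gamma$ be given by Theorem 6. Then $n^{-1/2}\Gamma$ has the law of $TG$, so we can construct $G$ with law $\mathcal N_P$ and $TG=n^{-1/2}\Gamma$.

Condition (ii) of Lemma 7 for the pair $(U_n,G)$ is (6). Condition (i) holds for $U_n$ by the type 2 inequality. It passes to $G$ by the central limit theorem of Proposition 2. The argument uses only the pointwise bounds of Lemma 1, so it applies to every $Q$. ∎

**Theorem 9 (main result).** *Assume (A). Let $P$ be any probability measure on $\Xi$, let $n\ge2$, and let $r_n$ be given by (1). On an extension of the probability space there is $G$ with law $\mathcal N_P$, with associated $P$-Brownian bridge $\mathbb G$, such that*

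$$
\mathbb E\sup_{f\in\mathfrak F_{\rm mi}\cup\mathfrak F_{\rm di}}|\mathbb G_nf-\mathbb Gf|\le C\,r_n,\tag{11}
$$

$$
\mathbb E\big\|\sqrt n\,(z(P_n)-z(P))-\zeta_n(G_p)\big\|\le C_\alpha\,r_n,\tag{12}
$$

$$
\mathbb E\big|\sqrt n\,(v(P_n)-v(P))-\mathbb Gf(z(P),\cdot)\big|\le C_\alpha\,n^{-1/2}\log^2n.\tag{13}
$$

*Here $C$ depends only on $D,\gamma,\rho$, and $C_\alpha$ only on $D,\gamma,\rho,\alpha$.*

*In particular, both classes are $P$-Donsker,*

$$
\mathbb E|v(P_n)-v(P)|+\mathbb E\|z(P_n)-z(P)\|\le C_\alpha n^{-1/2},
$$

*and $\sqrt n\,(v(P_n)-v(P))$ converges in distribution to the centered normal law with variance $\operatorname{Var}_Pf(z(P),\cdot)$.*

*Proof.* Take $G$ from Proposition 8. Then (11) follows from (8).

By Proposition 2, $\mathbb E\|U_n\|_\circ^2\le C$ and $\mathbb E\|G\|_\circ^2\le C$. Lemma 3 with $Q=P_n$ therefore gives

$$
\mathbb E\big\|\sqrt n\,(z(P_n)-z^*)-\zeta_n(U_{n,p})\big\|
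+\mathbb E\big|\sqrt n\,(v(P_n)-v(P))-U_{n,a}\big|\le C_\alpha n^{-1/2}.\tag{14}
$$

The mapping $\zeta_n$ is Lipschitz continuous with constant $1/\alpha$, and $G_a=\mathbb Gf(z^*,\cdot)$. Hence (12) and (13) follow from Proposition 8.

The remaining assertions hold because $r_n\to0$, the law of $\mathbb G$ is tight and does not depend on $n$, and $\|\zeta_n(G_p)\|\le\|G_p\|/\alpha$. ∎

Estimate (12) needs no regularity of the boundary of $Z_{\rm ad}$. The next statement describes two cases in which $\zeta_n(G_p)$ may be replaced by a Gaussian element.

**Corollary 10.** *Assume (A).*

*(a) If $z^*$ is an interior point of $Z_{\rm ad}$ and $\mathcal J=(PK+\alpha I)^{-1}$, then $\mathbb E\|\sqrt n\,(z(P_n)-z^*)+\mathcal JG_p\|=O(r_n)$.*

*(b) Fix all data except $\tilde u$. For almost every $\tilde u$ with respect to any nondegenerate Gaussian measure on $H$, the sequence $\sqrt n\,(z(P_n)-z(P))$ converges in distribution in $H$ to a centered Gaussian element.*

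*Proof.* (a) Suppose that $Z_{\rm ad}$ contains the ball of radius $\varepsilon$ around $z^*$. Then $\hat z(h)=z^*-\mathcal Jh$ for $\|h\|\le\alpha\varepsilon$. Together with Lipschitz continuity this gives

$$
\|\zeta_n(h)+\mathcal Jh\|\le\frac{2\|h\|^2}{\alpha^2\varepsilon\sqrt n}\qquad(h\in H).\tag{15}
$$

Now use (12).

(b) Let $F^0$ be the objective for the target $0$, and let $\Psi(h)$ minimize $F^0-(h,\cdot)$ over $Z_{\rm ad}$. With $\bar S=\int S\,dP$ we have $\hat z(h)=\Psi(\bar S^*\tilde u-h)$.

A Lipschitz mapping between separable Hilbert spaces is Gâteaux differentiable outside a set that is null for every nondegenerate Gaussian measure [2, Ch. 6]. This applies to $\Psi$. The operator $\bar S$ is injective, because $(S(\xi)h,h)\ge\gamma\|S(\xi)h\|_V^2>0$ for $h\ne0$. So $\bar S^*$ maps nondegenerate Gaussian measures to nondegenerate Gaussian measures.

Consequently $\hat z$ is Gâteaux differentiable at $0$ for almost every $\tilde u$. For these targets $\zeta_n$ converges pointwise to a bounded linear operator, and (12) proves the claim. ∎

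## 6. Illustrating example: optimality of the rate

We construct coefficients for which the empirical mean of the adjoint states is confined to a lattice.

Let $D$ and $\alpha$ be arbitrary. Choose a cube $D_0$ with closure in $D$ and a function $p_0\in C_c^\infty(D)$ whose gradient on $D_0$ is a constant unit vector $\mathbf e$. Let $\varphi_j$ be the normalized products of sines that form the Dirichlet eigenfunctions of $D_0$, ordered by eigenvalue and extended by zero. Then $\|\nabla\varphi_j\|_\infty=O(j^{1/m})$. For a small $c_0>0$, the functions

$$
\eta_{\pm j}=\pm c_0\,j^{-1/m}\varphi_j\qquad(j\ge1)
$$

therefore satisfy $|\nabla\eta_{\pm j}|\le1/10$.

Let $\Xi=\mathbb Z\setminus\{0\}$. Set $b(x,\xi)=I$ outside $D_0$, and on $D_0$ set

$$
b(x,\xi)=I-\frac{yy^\top}{|y|^2}+\frac{\mathbf e\mathbf e^\top}{\mathbf e\cdot y},\qquad y=\mathbf e+\nabla\eta_\xi(x).
$$

This matrix is symmetric, satisfies $\|b-I\|_{\rm op}\le\frac1{10}+\frac19<\frac12$, and maps $y$ to $\mathbf e$. Finally, put

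$$
\tilde u=-\Delta p_0,\qquad z_0=p_0/\alpha,\qquad g\equiv-z_0,\qquad Z_{\rm ad}=\{z:\|z-z_0\|\le1\}.
$$

These data satisfy (A). For a symmetric distribution $P$ on $\Xi$ define

$$
\omega_j=P(\{j,-j\}),\qquad \ell_n(P)=\Big(\frac1n\sum_{j:\ n\omega_j\ge1}j^{-2/m}\Big)^{1/2}.
$$

**Theorem 11.** *For these data there are $c_1,c_2>0$ with the following property. For every symmetric $P$, every $n\ge2$ and every joint construction of the sample and of $G$ with law $\mathcal N_P$,*

$$
\mathbb E\sup_{f\in\mathfrak F'}|\mathbb G_nf-\mathbb Gf|\ge c_1\ell_n(P)\qquad\text{for }\mathfrak F'=\mathfrak F_{\rm mi}\text{ and for }\mathfrak F'=\mathfrak F_{\rm di},
$$

$$
\mathbb E\big\|\sqrt n\,(z(P_n)-z(P))-\zeta_n(G_p)\big\|\ge c_1\ell_n(P)-c_2n^{-1/2}.
$$

*Proof.* By construction, $b(\cdot,\xi)\nabla(p_0+\eta_\xi)=\nabla p_0$ on $D$. Hence $S(\xi)\tilde u=p_0+\eta_\xi$. The state at $z_0$ vanishes and $S(\xi)$ is self-adjoint, so

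$$
\nabla_zf(z_0,\xi)=-S(\xi)\tilde u+\alpha z_0=-\eta_\xi .
$$

This has mean zero for symmetric $P$. Thus $z^*=z_0$ and $p(\xi)-Pp=-\eta_\xi$.

It follows that $(U_{n,p},\varphi_j)$ is an integer multiple of $c_0j^{-1/m}n^{-1/2}$. On the other hand, $(G_p,\varphi_j)$ is this number times a centered normal variable $\chi_j$ with variance $n\omega_j$.

For a standard normal $\chi$, the function $s\mapsto\mathbb E\operatorname{dist}(s\chi,\mathbb Z)$ is positive and continuous on $[1,\infty)$ and tends to $1/4$. It is therefore bounded below there by some $c'>0$. Bessel's and Jensen's inequalities give

$$
\mathbb E\|U_{n,p}-G_p\|\ge\frac{c_0}{\sqrt n}\Big(\sum_jj^{-2/m}\big(\mathbb E\operatorname{dist}(\chi_j,\mathbb Z)\big)^2\Big)^{1/2}\ge c_0c'\,\ell_n(P).
$$

For $\|h\|\le1$ we have

$$
f_z'(z^*,\cdot)(h)=\tfrac12\big(f(z^*+h,\cdot)-f(z^*-h,\cdot)\big)=(p-Pp,h).
$$

Hence both suprema are at least $\|U_{n,p}-G_p\|$, which proves the first assertion.

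By (14) and (15), the expectation in the second assertion is at least $\mathbb E\|\mathcal J(U_{n,p}-G_p)\|-c_2n^{-1/2}$. Since $\|\mathcal J^{-1}\|_{\rm op}\le\alpha+C$ for every $P$, the second assertion follows. ∎

Every coupling of the sample with a tight $P$-Brownian bridge extends to a coupling with $G$, so the theorem covers all such couplings.

For the uniform distribution on $\{\pm1,\dots,\pm n\}$ we have

$$
\ell_n(P)\asymp\begin{cases}n^{-1/2},&m=1,\\ (n^{-1}\log n)^{1/2},&m=2,\\ n^{-1/m},&m\ge3.\end{cases}
$$

As bounds that are uniform in $P$, (11) and (12) therefore have the optimal order for $m\ge3$. For $m\le2$, (11) is optimal up to logarithms.

**Remark 12.** The exponent cannot be improved for a fixed distribution either. If $m\ge3$ and $\omega_j$ is proportional to $1/(j\log^2(j+1))$, then $\ell_n(P)$ is at least a constant times $n^{-1/m}/\log n$ for all large $n$.

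**Remark 13.** The uniform distributions above have finite support. Their atoms can be placed in $[0,1]$ and the coefficients interpolated by a smooth partition of unity, which preserves ellipticity. This gives problems that satisfy the hypotheses of [16] with $d=1$. Even under those hypotheses, a better exponent is thus impossible with constants that do not involve the size of the parametric derivatives.

## 7. Bootstrapping

The covariance of $\mathbb G$ is unknown in practice, so the law of $\mathbb G_n$ has to be estimated from the sample. The classical bootstrap does this at the rate $r_n$.

Let $P_n^*$ be the empirical measure of $n$ independent draws from $P_n$. Let $\mathcal L_n^*$ be the conditional law of $\sqrt n\,(P_n^*Y-P_nY)$ given the sample, and let $\mathcal L_n$ be the law of $U_n$. For two laws on $\mathbb B$, let $\mathcal W$ denote the infimum of $\mathbb E\|U-U'\|_\circ$ over all their couplings.

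**Theorem 14.** *Under (A), $\mathbb E\,\mathcal W(\mathcal L_n^*,\mathcal L_n)\le Cr_n$ for every $P$ and every $n\ge2$.*

*Proof.* Proposition 8, applied to $P$ and to $P_n$, bounds $\mathcal W(\mathcal L_n,\mathcal N_P)$ and $\mathcal W(\mathcal L_n^*,\mathcal N_{P_n})$ by $Cr_n$. It remains to compare $\mathcal N_{P_n}$ with $\mathcal N_P$.

Let $\chi_1,\dots,\chi_n$ be independent standard normal variables, independent of the sample, and put

$$
\tilde G=n^{-1/2}\sum_i\chi_i\,(Y(\xi_i)-PY).
$$

Replacing $PY$ by $P_nY$ gives an element with conditional law $\mathcal N_{P_n}$. It differs from $\tilde G$ by $(n^{-1}\sum_i\chi_i)U_n$, whose mean norm is at most $Cn^{-1/2}$.

Let $X_i=T(Y(\xi_i)-PY)$, and define $\Sigma,\bar\Sigma$ as in Lemma 4. Given the sample, $\sqrt n\,T\tilde G$ is Gaussian with covariance $\Sigma$, whereas $\sqrt n\,TG$ has covariance $\bar\Sigma$. Realize these two vectors as $\Sigma^{1/2}W_1$ and $\bar\Sigma^{1/2}W_1$, where $W$ is a Brownian motion independent of the sample. Complete them to $\tilde G$ and $G$ by their conditional distributions, keeping $G$ independent of the sample.

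Apply Lemmas 4 and 5 with $\Delta_t=(\Sigma^{1/2}-\bar\Sigma^{1/2})\mathbf 1_{\{t\le1\}}$. Since $\operatorname{tr}\bar\Sigma\le n$, the choice of $q$ made in the proof of Theorem 6 gives condition (ii) of Lemma 7. Condition (i) follows from Proposition 2. Hence $\mathbb E\|\tilde G-G\|_\circ\le Cr_n$. Conditioning on the sample now shows that $\mathbb E\,\mathcal W(\mathcal N_{P_n},\mathcal N_P)\le Cr_n$. ∎

As in (8), this bound carries over to the processes $\sqrt n\,(P_n^*-P_n)$ and $\mathbb G_n$ in $\ell^\infty(\mathfrak F)$. The first of these can be computed without knowledge of $z^*$. In particular, the bootstrap approximates the laws of $\sup_{\mathfrak F_{\rm mi}}|\mathbb G_nf|$ and $\sup_{\mathfrak F_{\rm di}}|\mathbb G_nf|$ with mean Wasserstein error $O(r_n)$. These are the rescaled distances that control the errors of optimal values and solutions in [8, 16].

## 8. Conclusions and future work

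Under uniform ellipticity and boundedness of the data, the conclusions of the main theorem of [16] need neither parametric smoothness nor a finite-dimensional parameter. The Donsker theorem holds with a rate whose worst-case exponent is exactly $1/\max\{m,2\}$.

Three questions are left open.

- For $m\le2$ our upper and lower bounds differ by powers of $\log n$.
- Lognormal coefficients are not covered, because the embedding in Theorem 6 uses bounded vectors.
- Corollary 10(b) carries no rate. For boundary points of $Z_{\rm ad}$, a rate for replacing $\zeta_n$ by a linear map would require further information on the constraint set.
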